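# Exact vectorial penalisation for proper efficiency at almost every constraint level, with optimal exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study vector optimisation problems with $m$ objectives and finitely many inequality constraints on an arbitrary real linear-topological space. We prove that appending the $m$-th root of the constraint violation as a further objective recovers the entire set of Henig-properly efficient solutions for almost every right-hand side. Apart from a lower bound on the objective, nothing is assumed about the objective and constraint functions. The exponent $1/m$ is optimal. For cone-convex objectives and quasiconvex constraints, the optimal exponent is $2/(m+1)$. For larger exponents, up to the linear penalty, we determine the sharp bound on the Hausdorff dimension of the set of lost objective values.

## 1 Introduction

Vectorial penalisation removes the constraints of a vector optimisation problem by turning a measure of infeasibility into an additional objective. The method was developed for (weakly, strictly) efficient solutions in [9, 10, 11]. Günther, Köbis, Schmölling and Tammer [12] recently took up the case of Henig-properly efficient solutions. They showed that penalisation can destroy proper efficiency even for continuous convex data [12, Example 4.22]. Their sufficient conditions for exactness concern the unknown solutions themselves: each constrained solution must either solve the unconstrained problem or satisfy a separation inequality [12, Theorem 4.20, Corollary 4.23]. This leaves the question whether a penalisation function that is written down in advance can recover all properly efficient solutions of a general problem.

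In scalar optimisation there is a classical answer. Clarke [5] proved that an inequality-constrained problem is calm for almost every right-hand side, and calmness is equivalent to exactness of the linear penalty (Burke [4]; see also [7]). For vector problems, Huang, Teo and Yang [15] proved that calmness of a given order is equivalent to exact penalisation, Ye [21] derived exactness from error bounds, and Bednarczuk [2] gave conditions for Hölder calmness of minimal points. Each of these results starts from a regularity hypothesis. Constraint qualifications hold for almost every right-hand side if the decision space is finite-dimensional and the constraints are sufficiently smooth [19] or differentiable and definable [3]. To our knowledge, no counterpart of Clarke's theorem for the whole solution set of a vector problem has been available. The difficulty is that a Pareto front corresponds to a continuum of scalar problems, each with its own exceptional null set.

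We show that these null sets can cover a whole interval of levels, so that Clarke's theorem fails for two objectives. We also find its exact replacement. Let $\gamma$ denote the constraint violation and $m$ the dimension of the image space.

1. The penalisation function $\gamma^{1/m}$ recovers all properly efficient solutions for almost every right-hand side (Theorem 4.4). No continuity, convexity, compactness or constraint qualification is needed. For cone-convex objectives and quasiconvex constraints, $\gamma^{2/(m+1)}$ suffices.
2. For cone-convex objectives, the interior–boundary decomposition sought in [12] follows at almost every level (Corollary 4.5). For the Pareto cone, we also obtain an explicit penalty parameter that is valid for the whole front (Theorem 4.7).
3. For $\gamma^{1/p}$ with $p$ below the respective threshold, the lost objective values have Hausdorff dimension at most $m-p$, respectively $m+1-2p$, at almost every level (Theorem 4.8).
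4. Both exponents are optimal, and so are both dimension bounds for $p\ge1$ (Theorem 4.11). This characterises all functions of $\gamma$ that are exact at almost every level for every problem (Corollary 4.12).

The positive results rest on the monotonicity of the dominated volume, known as the hypervolume indicator [22]. The observation that an improvement adds a box to the dominated region is used in convergence proofs for multiobjective algorithms; see, e.g., [17]. The exponent $(m+1)/2$ comes from the volume of a spherical cap, as in the theory of cap coverings [1]. Our dimension estimates are modelled on the Dubovitskiĭ–Federer refinements of Sard's theorem (see [13]). The counterexamples adapt the idea of Whitney's function that is not constant on a connected set of critical points [20].

Section 2 contains the measure-theoretic tools, and Section 3 the standing assumptions and solution concepts. In Section 4 we prove the exactness results, show that they are optimal, and discuss infinite-dimensional image spaces. Section 5 concludes.

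## 2 Preliminaries

### 2.1 Basic notation

We write $\mathbb B(z,r)$ for closed balls, $s_+:=\max\{s,0\}$, $\mathbf 1:=(1,\dots,1)$ and $\mathbb N:=\{1,2,\dots\}$. The space $\mathbb R^m$ carries the Euclidean norm and the Lebesgue measure $\operatorname{vol}$. Its unit ball has volume $\omega_m$, where $\omega_0:=1$.

For $s>0$, the Hausdorff measure $\mathcal H^s$ has the same null sets as the content
$$\mathcal H^s_\infty(A):=\inf\Big\{\sum_i(\operatorname{diam}A_i)^s\ \Big|\ A\subseteq\bigcup_{i\in\mathbb N}A_i\Big\}.$$

Cones contain the origin. A convex cone $H$ satisfies $H+\operatorname{int}H\subseteq\operatorname{int}H$, and $0\notin\operatorname{int}H$ unless $H$ is the whole space.

### 2.2 Monotone functions and increasing families of sets

We begin with two standard facts.

**Lemma 2.1.** *Let $V:\mathbb R^k\to\mathbb R$ be bounded and nondecreasing in each variable. Then, for almost every $b\in\mathbb R^k$,*
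$$\sup_{\delta>0}\frac{V(b+\delta\mathbf 1)-V(b)}{\delta}<\infty .$$

*Proof.* The boundary of a set $\{V>c\}$ is closed and meets each line parallel to $\mathbf 1$ at most once. It is therefore null, so $V$ is Lebesgue measurable. Hence the set on which $\sup_{j\in\mathbb N}2^j\big(V(b+2^{-j}\mathbf 1)-V(b)\big)=\infty$ is measurable. It is null on each such line by Lebesgue's theorem on monotone functions, and thus null by Fubini's theorem. Monotonicity and boundedness extend the estimate from dyadic to arbitrary $\delta$. ∎

**Lemma 2.2 (Vitali selection).** *Consider a family of nonempty sets $E$, each with an assigned size $\rho\in(0,a]$. There is a pairwise disjoint subfamily such that each member of size $\rho$ meets a selected member of size at least $\rho/2$.*

*Proof.* For $n=0,1,\dots$, consider the members with $2^{-n-1}a<\rho\le2^{-n}a$ that miss all sets selected earlier, and select a maximal disjoint subfamily of them. ∎

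The next notion describes points near which an increasing family of sets gains volume quickly.

**Definition 2.3.** Let $(\Omega_t)_{t\in\mathbb R}$ be an increasing family of subsets of $\mathbb R^m$, and let $N,\beta>0$. A point $z$ is **$(N,\beta)$-fast at level $t$** if there is $a\geq1$ with the following property. For every $\varepsilon>0$ there are $\rho\in(0,a]$ and a Borel set $E$ such that
$$E\subseteq\mathbb B(z,a\rho)\cap\big(\Omega_{t+\varepsilon\rho^\beta}\setminus\Omega_t\big),\qquad \operatorname{vol}(E)\ge\rho^N/a .$$

**Lemma 2.4.** *Let $Z_t$ be the set of $(N,\beta)$-fast points at level $t$.*

1. *If $\beta<N$, then $\mathcal H^{N-\beta}(Z_t)=0$ for almost every $t$.*
2. *If $\beta\ge N$, then $\mathcal H^{N/\beta}(\{t\mid Z_t\ne\emptyset\})=0$.*

*Proof.* By countable subadditivity, we may fix $a\in\mathbb N$ and replace $Z_t$ by the set of those $z\in\mathbb B(0,a)$ that satisfy the definition with this $a$.

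Fix $\varepsilon>0$. For each pair $(t,z)$ with $z\in Z_t$, choose $\rho$ and $E$ as in the definition, and apply Lemma 2.2. The selected sets are disjoint, have positive volume and lie in $\mathbb B(0,a+a^2)$. So they form a countable family, with data $(t_i,z_i,\rho_i,E_i)$, and
$$\sum_i\rho_i^N\le M:=a\operatorname{vol}\big(\mathbb B(0,a+a^2)\big).$$
Suppose that the set $E$ chosen for $(t,z)$ meets $E_i$, where $\rho\le2\rho_i$. Then $\|z-z_i\|\le3a\rho_i$. Since the family $(\Omega_t)$ is increasing, we also have $t_i<t+\varepsilon\rho^\beta$ and $t<t_i+\varepsilon\rho_i^\beta$. Hence
$$t\in J_i:=[t_i-\varepsilon(2\rho_i)^\beta,\ t_i+\varepsilon(2\rho_i)^\beta].$$

(1) It follows that
$$\mathcal H^{N-\beta}_\infty(Z_t)\le\Phi_\varepsilon(t):=\sum_{i:\,t\in J_i}(6a\rho_i)^{N-\beta},\qquad \int_{\mathbb R}\Phi_\varepsilon\le2^{\beta+1}(6a)^{N-\beta}M\varepsilon .$$
Thus $\inf_n\Phi_{1/n}=0$ almost everywhere, which proves the claim.

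(2) The intervals $J_i$ cover $\{t\mid Z_t\neq\emptyset\}$, and $\sum_i(\operatorname{diam}J_i)^{N/\beta}\le(2^{\beta+1}\varepsilon)^{N/\beta}M$. Let $\varepsilon\downarrow0$. ∎

## 3 Solution concepts in vector optimisation

Our standing assumptions are
$$
\begin{cases}
X\text{ is a real linear-topological space},\quad \emptyset\ne\mathcal D\subseteq X,\quad Y=\mathbb R^m,\\
\{0\}\neq C\subseteq Y\text{ is a closed, pointed, convex cone},\\
f:\mathcal D\to Y\text{ satisfies }f[\mathcal D]\subseteq\mathbb B(0,R)+C\text{ for some }R>0,\\
g=(g_1,\dots,g_k):\mathcal D\to\mathbb R^k.
\end{cases}\tag{A}
$$
For $C=\mathbb R^m_\ge$, the third line says that each objective is bounded below. The structure of $X$ matters only in statements that mention convexity or the topology of $X$. For $b\in\mathbb R^k$, we consider the problem
$$\text{minimise } f(x)\text{ with respect to }C\text{ over }\ \mathcal S_b:=\{x\in\mathcal D\mid g_i(x)\le b_i,\ i=1,\dots,k\}.\tag{$P_b$}$$

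The following concepts make sense in any normed image space.

**Definition 3.1.** Let $F:\mathcal S\to Y$, and let $H\subseteq Y$ be a convex cone. The set of **efficient solutions** is
$$\operatorname{Eff}(F,\mathcal S,H):=\{x\in\mathcal S\mid F(x)-F(y)\notin H\setminus\{0\}\text{ for all }y\in\mathcal S\}.$$
Replacing $H$ by $\operatorname{int}H\cup\{0\}$ gives the **weakly efficient solutions**.

The family $\operatorname{DC}(C)$ of **dilating cones** consists of the convex cones $H\ne Y$ with $C\setminus\{0\}\subseteq\operatorname{int}H$. The set of **Henig-properly efficient solutions** [14] is
$$\operatorname{PEff}(F,\mathcal S,C):=\bigcup_{H\in\operatorname{DC}(C)}\operatorname{Eff}(F,\mathcal S,H).$$

For $C=\mathbb R^m_\geq$, this is Geoffrion's notion of bounded trade-offs [8, 14]. We use the following sequential description, which is essentially due to Henig [14].

**Lemma 3.2.** *Let $C$ be a nontrivial, closed, pointed, convex cone in a Euclidean space $Y$. There are cones $K_n\in\operatorname{DC}(C)$, $n\in\mathbb N$, such that for every $F:\mathcal S\to Y$ and $x\in\mathcal S$ the following are equivalent:*

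1. *$x\in\operatorname{PEff}(F,\mathcal S,C)$.*
2. *$x\in\operatorname{Eff}(F,\mathcal S,K_n)$ for some $n$.*
3. *There are no sequences $y_j\in\mathcal S$ and $r_j>0$ for which $(F(x)-F(y_j))/r_j$ converges to an element of $C\setminus\{0\}$.*

*The implication (1)⇒(3) holds for every cone $C$ in a normed space.*

*Proof.* Choose a linear functional $\ell$ that is positive on $C\setminus\{0\}$. The set $\Theta:=\{c\in C\mid\ell(c)=1\}$ is compact and convex. Put
$$K_n:=\mathbb R_\ge\cdot\Big(\Theta+\mathbb B\big(0,\tfrac1{2n\|\ell\|}\big)\Big).$$
These are dilating cones, so (2) implies (1).

A limit as in (3) is a nonzero interior point of every $H\in\operatorname{DC}(C)$. Then $F(x)-F(y_j)\in H\setminus\{0\}$ for large $j$. Hence (1) implies (3).

If (2) fails, there are $y_n\in\mathcal S$ and $r_n>0$ such that the distance from $(F(x)-F(y_n))/r_n$ to $\Theta$ tends to zero. By compactness of $\Theta$, (3) fails along a subsequence. ∎

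We call $x\in\mathcal S_b$ **supported** by a unit vector $\xi$ if $\langle\xi,\cdot\rangle>0$ on $C\setminus\{0\}$ and $x$ minimises $\langle\xi,f(\cdot)\rangle$ on $\mathcal S_b$.

Recall that $f$ is **$C$-convex** on a convex set $\mathcal D$ if $\lambda f(x)+(1-\lambda)f(y)-f(\lambda x+(1-\lambda)y)\in C$ for all $x,y\in\mathcal D$ and $\lambda\in(0,1)$. By the **convex case** we mean that $\mathcal D$ is convex, $f$ is $C$-convex and every $g_i$ is quasiconvex. We record the usual scalarisation result.

**Lemma 3.3.** *In the convex case, every $x\in\operatorname{PEff}(f,\mathcal S_b,C)$ is supported.*

*Proof.* Let $x\in\operatorname{Eff}(f,\mathcal S_b,H)$ with $H\in\operatorname{DC}(C)$. The convex set $f[\mathcal S_b]+C$ misses $f(x)-\operatorname{int}H$. Separation gives a unit vector $\xi$ with $\langle\xi,f(y)-f(x)+h\rangle\ge0$ for all $y\in\mathcal S_b$ and $h\in\operatorname{int}H$. Taking $y=x$ shows that $\langle\xi,\cdot\rangle$ is nonnegative, and hence positive, on the open set $\operatorname{int}H$. Letting $h\to0$ gives minimality. ∎

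## 4 Vectorial penalisation

### 4.1 Penalisation functions

The constraint violation is $\gamma_b(x):=\max_i(g_i(x)-b_i)_+$. Note that every $x\in\mathcal D$ belongs to $\mathcal S_{b+\gamma_b(x)\mathbf 1}$.

**Definition 4.1.** A **profile** is a nondecreasing function $\theta:\mathbb R_\ge\to\mathbb R_\ge$ that vanishes exactly at $0$. Given a profile, put
$$\nu_b:=\theta\circ\gamma_b,\qquad f_b^\otimes:=(f,\nu_b).$$
The penalisation is **exact at $b$** if
$$\operatorname{PEff}(f,\mathcal S_b,C)=\mathcal S_b\cap\operatorname{PEff}(f^\otimes_b,\mathcal D,C\times\mathbb R_\ge).\tag{1}$$
The set of **lost solutions** is
$$\Lambda_b:=\operatorname{PEff}(f,\mathcal S_b,C)\setminus\operatorname{PEff}(f_b^\otimes,\mathcal D,C\times\mathbb R_\ge).$$

The inclusion "⊇" in (1) always holds [12, Theorem 4.20(3)]. Indeed, $\nu_b$ vanishes on $\mathcal S_b$, and the section $\{v\mid(v,0)\in G\}$ of a dilating cone $G$ of $C\times\mathbb R_\ge$ is a dilating cone of $C$. Thus exactness at $b$ means $\Lambda_b=\emptyset$.

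For $p>0$, we consider the growth condition
$$\liminf_{s\downarrow0}\frac{\theta(s)}{s^{1/p}}>0.\tag{$G_p$}$$

### 4.2 Loss of proper efficiency under penalisation

A lost solution admits improvements that are large compared with the constraint violation they require.

**Lemma 4.2.** *Assume (A) and $(G_p)$, and let $x\in\Lambda_b$. Then there are points $y_j\in\mathcal D$ and a unit vector $c\in C$ such that the numbers $r_j:=\|f(x)-f(y_j)\|$ are positive and bounded, and*
$$\frac{f(x)-f(y_j)}{r_j}\to c,\qquad\frac{\gamma_b(y_j)}{r_j^p}\to0 .$$

*Proof.* Lemma 3.2, applied to $f_b^\otimes$ and $C\times\mathbb R_\geq$, gives $y_j\in\mathcal D$ and $r_j>0$ with
$$r_j^{-1}\big(f(x)-f(y_j),\,-\nu_b(y_j)\big)\to(c,\sigma)\in(C\times\mathbb R_\ge)\setminus\{0\}.$$
The last components are nonpositive, so $\sigma=0$ and $c\ne0$. After discarding finitely many terms and renormalising, we may take $r_j=\|f(x)-f(y_j)\|$.

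Suppose that $r_j\to\infty$ along a subsequence. Then $f(y_j)/r_j\to-c$, while $\operatorname{dist}(f(y_j)/r_j,C)\le R/r_j$. This gives $-c\in C$, contradicting pointedness. So $(r_j)$ is bounded.

It follows that $\nu_b(y_j)\to0$, and hence $\gamma_b(y_j)\to0$. Now $(G_p)$ yields $\gamma_b(y_j)=O(\nu_b(y_j)^p)=o(r_j^p)$. ∎

We convert these improvements into volume. With the cones $K_n$ from Lemma 3.2, define
$$\Omega^n_b:=f[\mathcal S_b]+\operatorname{int}K_n\quad(n\in\mathbb N),\qquad\Omega^0_b:=f[\mathcal S_b]+\operatorname{int}\mathbb B(0,1).$$
These sets are open and increase with $b$.

**Proposition 4.3.** *Assume (A) and $(G_p)$, and let $x\in\Lambda_b$.*

1. *For some $n\in\mathbb N$, the point $f(x)$ is $(m,p)$-fast at level $0$ for the family $(\Omega^n_{b+t\mathbf 1})_t$.*
2. *If $x$ is supported by $\xi$, then $f(x)-\xi$ is $(m+1,2p)$-fast at level $0$ for the family $(\Omega^0_{b+t\mathbf 1})_t$.*

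*Proof.* Take $y_j,r_j,c$ from Lemma 4.2. Put $c_j:=(f(x)-f(y_j))/r_j$ and $\delta_j:=\gamma_b(y_j)$.

(1) Choose $n$ with $x\in\operatorname{Eff}(f,\mathcal S_b,K_n)$. Since $c\in\operatorname{int}K_n$, there is $\eta\in(0,\frac12]$ such that $\mathbb B(c_j,2\eta)\subseteq\operatorname{int}K_n$ for large $j$. Let
$$E_j:=\mathbb B\big(\tfrac12(f(x)+f(y_j)),\ \eta r_j\big).$$
For $w\in E_j$, both $w-f(y_j)$ and $f(x)-w$ lie in $\frac{r_j}2\mathbb B(c_j,2\eta)\subseteq\operatorname{int}K_n$. The first relation gives $w\in\Omega^n_{b+\delta_j\mathbf 1}$. The second, together with the efficiency of $x$, gives $w\notin\Omega^n_b$.

Moreover, $E_j\subseteq\mathbb B(f(x),r_j)$, $\operatorname{vol}(E_j)=\omega_m\eta^mr_j^m$ and $\delta_j=o(r_j^p)$. So Definition 2.3 is satisfied with $\rho=r_j$ and $j$ large.

(2) We have $\langle\xi,c\rangle>0$, and $(r_j)$ is bounded. Hence there is $\kappa>0$ such that the numbers $\rho_j:=\sqrt{\kappa r_j}$ satisfy
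$$\rho_j^2\le\min\{1,\langle\xi,f(x)-f(y_j)\rangle\}$$
for large $j$. Consider the cap
$$E_j:=\{f(y_j)+w\mid\|w\|<1,\ \langle\xi,w\rangle<-1+\rho_j^2\}\subseteq\Omega^0_{b+\delta_j\mathbf 1}.$$
The functional $\langle\xi,\cdot\rangle$ is smaller than $\langle\xi,f(x)\rangle-1$ on $E_j$, and larger than this number on $\Omega^0_b$. Thus $E_j\cap\Omega^0_b=\emptyset$.

Each $w$ in the definition of $E_j$ satisfies $\|w+\xi\|^2<2\rho_j^2$. Since $r_j\le\rho_j/\kappa$, we obtain
$$E_j\subseteq\mathbb B\big(f(x)-\xi,\ (\kappa^{-1}+\sqrt2)\rho_j\big).$$
The cap has height $\rho_j^2$ and base radius $(2\rho_j^2-\rho_j^4)^{1/2}\ge\rho_j$. Comparison with the inscribed circular cone gives $\operatorname{vol}(E_j)\ge\omega_{m-1}\rho_j^{m+1}/m$. Finally, $\delta_j=o(\rho_j^{2p})$. ∎

### 4.3 Relationships between the solution sets at almost every level

We can now prove the main exactness result.

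**Theorem 4.4.** *Assume (A). There is a Lebesgue null set $\mathcal N\subseteq\mathbb R^k$ such that the following assertions hold for every $b\notin\mathcal N$ and every profile $\theta$.*

1. *If $\theta$ satisfies $(G_m)$, then the penalisation is exact at $b$. In particular,*
$$\operatorname{PEff}(f,\mathcal S_b,C)=\mathcal S_b\cap\operatorname{PEff}\big((f,\gamma_b^{1/m}),\mathcal D,C\times\mathbb R_\ge\big).$$
2. *If $\theta$ satisfies $(G_{(m+1)/2})$, then no supported solution is lost. In particular, in the convex case,*
$$\operatorname{PEff}(f,\mathcal S_b,C)=\mathcal S_b\cap\operatorname{PEff}\big((f,\gamma_b^{2/(m+1)}),\mathcal D,C\times\mathbb R_\ge\big).$$

*Proof.* For integers $n\ge0$ and $l\ge1$, the function
$$V_{n,l}(b):=\operatorname{vol}\big(\Omega^n_b\cap\mathbb B(0,l)\big)$$
is bounded and nondecreasing in each variable. Let $\mathcal N$ be the union of the countably many null sets that Lemma 2.1 provides for these functions.

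Suppose that (1) or (2) of the theorem fails at $b$. By Proposition 4.3, some point $z$ is $(N,N)$-fast at level $0$ for a family $(\Omega^n_{b+t\mathbf 1})_t$, where $N=m$ or $N=m+1$. Let $a$ be the associated constant, and take $l\ge\|z\|+a^2$. For every $\varepsilon>0$ there is then $\rho>0$ with
$$\frac{V_{n,l}(b+\varepsilon\rho^N\mathbf 1)-V_{n,l}(b)}{\varepsilon\rho^N}\ge\frac1{a\varepsilon}.$$
Hence $b\in\mathcal N$. The formula for the convex case follows from Lemma 3.3. ∎

As a consequence, the representation by two unconstrained problems holds without the additional exactness hypotheses of [12].

**Corollary 4.5.** *Assume (A). Let $\mathcal D$ be convex, let $f$ be $C$-convex, and let the sets $\mathcal S_b$ be closed. If $\theta$ satisfies $(G_m)$, then for almost every $b$,*
$$\operatorname{PEff}(f,\mathcal S_b,C)=\big(\operatorname{int}\mathcal S_b\cap\operatorname{PEff}(f,\mathcal D,C)\big)\cup\big(\operatorname{bd}\mathcal S_b\cap\operatorname{PEff}(f_b^\otimes,\mathcal D,C\times\mathbb R_\ge)\big).$$
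*If the $g_i$ are quasiconvex, $(G_{(m+1)/2})$ suffices.*

*Proof.* By [12, Theorems 3.11 and 3.12], a $C$-convex function on a convex set $\mathcal D$ satisfies
$$\operatorname{int}\mathcal S\cap\operatorname{PEff}(f,\mathcal S,C)=\operatorname{int}\mathcal S\cap\operatorname{PEff}(f,\mathcal D,C)$$
for every $\mathcal S\subseteq\mathcal D$. For the boundary points, intersect (1) with $\operatorname{bd}\mathcal S_b$. ∎

**Remark 4.6.** Exceptional levels do occur, as [12, Example 4.22] shows. The lower bound in (A) cannot be dropped either. For $\mathcal D=\mathbb R$, $C=\mathbb R_\geq$, $f(x)=-e^x$, $g(x)=x$ and $\theta(s)=s$, the solution $x=b$ is lost for every $b$.

From now on we take $k=1$ and write $t$ for the level. The results apply to several constraints along each line $b+t\mathbf 1$, by using the single constraint function $\max_i(g_i-b_i)$.

The volume argument also gives a quantitative result for the classical additive penalty.

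**Theorem 4.7.** *Let $C=\mathbb R^m_\ge$, $f:\mathcal D\to[0,1]^m$ and $g:\mathcal D\to\mathbb R$. For every $\lambda>0$ there is a set $T_\lambda\subseteq\mathbb R$ of outer Lebesgue measure at most $3(2/\lambda)^m$ with the following property. If $t\notin T_\lambda$, $\mathcal S_t\ne\emptyset$ and $\mu>\lambda$, then the function*
$$F:=f+\mu\,(g-t)_+^{1/m}\,\mathbf 1$$
*has the same properly efficient, efficient and weakly efficient solutions on $\mathcal D$ as $f$ has on $\mathcal S_t$.*

*Proof.* Let $T_\lambda$ consist of the levels $t$ with $\mathcal S_t\neq\emptyset$ for which some $y\in\mathcal D$ satisfies
$$\delta:=g(y)-t>0,\qquad f(y)+r\mathbf 1\notin f[\mathcal S_t]+C,\qquad\text{where }r:=\lambda\delta^{1/m}.$$
Choose such a point $y$ for each $t\in T_\lambda$. Necessarily $r<1$. The cube $f(y)+[0,r]^m$ has volume $\lambda^m\delta$ and lies in
$$[0,2]^m\cap\big((f[\mathcal S_{t+\delta}]+C)\setminus(f[\mathcal S_t]+C)\big).$$

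Apply Lemma 2.2 to the intervals $[t,t+\delta]$, with sizes $\delta<\lambda^{-m}$. We obtain disjoint intervals $[t_i,t_i+\delta_i]$ such that the intervals $[t_i-2\delta_i,t_i+\delta_i]$ cover $T_\lambda$. Cubes belonging to disjoint intervals are disjoint. Hence $\lambda^m\sum_i\delta_i\le2^m$, which proves the measure bound.

Now let $t$ and $\mu$ be as in the statement. We have $F=f$ on $\mathcal S_t$. For every $y\in\mathcal D\setminus\mathcal S_t$, there is $x_y\in\mathcal S_t$ with $F(y)-f(x_y)\in\operatorname{int}C$. So every weakly efficient solution of $F$ is feasible, which gives one inclusion for each of the three concepts.

Conversely, let $H=C$ or $H\in\operatorname{DC}(C)$. If $x\in\mathcal S_t$, $y\notin\mathcal S_t$ and $F(x)-F(y)\in H$, then $f(x)-f(x_y)\in\operatorname{int}H$. Thus every infeasible competitor can be replaced by a feasible one, which gives the other inclusion. ∎

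For example, suppose that $t$ is drawn uniformly from an interval of feasible levels of length $\eta$. Then any $\mu>2\big(3/(\eta\varepsilon)\big)^{1/m}$ is exact for the entire front with probability at least $1-\varepsilon$.

We next estimate how much can be lost with other exponents.

**Theorem 4.8.** *Assume (A) with $k=1$, and let $\theta$ satisfy $(G_p)$.*

1. *If $p<m$, then $\mathcal H^{m-p}(f[\Lambda_t])=0$ for almost every $t$. If $p\ge m$, then $\{t\mid\Lambda_t\ne\emptyset\}$ is $\mathcal H^{m/p}$-null.*
2. *Consider the convex case. If $2p<m+1$, then $\mathcal H^{m+1-2p}(f[\Lambda_t])=0$ for almost every $t$. If $2p\ge m+1$, then $\{t\mid\Lambda_t\neq\emptyset\}$ is $\mathcal H^{(m+1)/(2p)}$-null.*

*Proof.* (1) Combine Proposition 4.3(1) with Lemma 2.4 for each of the countably many families $(\Omega^n_t)_t$.

(2) Let $Z_t$ be the set of $(m+1,2p)$-fast points of the family $(\Omega^0_t)_t$ at level $t$. Each $x\in\Lambda_t$ is supported by some $\xi$, and $f(x)-\xi\in Z_t$ by Proposition 4.3(2). The metric projection onto $\operatorname{cl}\operatorname{conv}f[\mathcal S_t]$ is $1$-Lipschitz and maps $f(x)-\xi$ to $f(x)$. Hence $f[\Lambda_t]$ is contained in a $1$-Lipschitz image of $Z_t$, and Lemma 2.4 applies. ∎

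### 4.4 Optimality of the exponents

One construction treats both the general case, indexed by $q=1$, and the convex case, indexed by $q=2$. The digits of the level $t$ will determine where the front moves quickly at that level. For later use, we allow $Y$ to be any Banach space when $q=1$. For $q=2$, we keep $Y=\mathbb R^m$.

Let $C\neq\{0\}$ be a convex cone, and let $\ell$ be a continuous linear functional with $\ell(c)\ge\|c\|$ on $C$. Under (A), such a functional exists. Fix $e\in C$ with $\ell(e)=1$, put $Z:=\ker\ell$, and write $(u,r)$ for $u+re$, where $u\in Z$. We equip $Z$ with the norm $|u|:=\|u\|/(2+\|e\|)$. Since $\|u\|\le(1+\|e\|)r$ for $(u,r)\in C$, we have
$$K:=\{(u,r)\mid r\ge|u|\}\in\operatorname{DC}(C).$$

For every $j\in\mathbb N$, the construction depends on the following data:

- a number $\sigma_j\in(0,1]$ and a finite subset $W_j$ of the unit ball of $(Z,|\cdot|)$ whose points have mutual distances at least $\sigma_j$;
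- a partition of $W_j$ into nonempty classes $W_j^0,\dots,W_j^{\kappa_j-1}$;
- an integer $n_j$ with $1\le n_j\le\sigma_j^{-q}$ and $n_j\kappa_j\ge2$.

Define
$$l_0:=\tfrac14,\quad l_j:=\frac{\sigma_jl_{j-1}}8,\qquad h_j:=l_j^q,\qquad\delta_0:=1,\quad\delta_j:=\frac{\delta_{j-1}}{n_j\kappa_j}.$$
Every $t\in[0,1)$ has a greedy expansion
$$t=\sum_{j\ge1}\big(a_j(t)\kappa_j+b_j(t)\big)\delta_j$$
with integers $0\le a_j(t)<n_j$ and $0\le b_j(t)<\kappa_j$. The numbers that share the first $j$ digit pairs with $t$ form an interval, which we denote by $[\tau_j(t)-\delta_j,\tau_j(t))$. Put
$$v(t):=\sum_{j\ge1}a_j(t)h_j,\qquad U(t):=\Big\{\sum_{j\ge1}l_{j-1}w_j\ \Big|\ w_j\in W_j^{b_j(t)}\Big\}.$$

We need three elementary estimates. Every $u\in U(t)$ satisfies $|u|\le\frac87l_0<\frac12$. Since $n_jh_j\le h_{j-1}/8$, we have
$$\sum_{j>i}a_j(t)h_j\le h_i/2\qquad(i\geq0).\tag{2}$$
Finally, if two sequences with $w_j,w_j'\in W_j$ differ at the index $i$, then
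$$\Big|\sum_jl_{j-1}(w_j-w_j')\Big|\ge l_i.\tag{3}$$
Indeed, if $i_0\le i$ is the first index at which they differ, the left-hand side is at least $8l_{i_0}-\frac{16}7l_{i_0}\geq l_i$.

Set $\tau_\infty(t):=t$ and $h_\infty:=0$. For $j\in\mathbb N\cup\{\infty\}$ and $u\in U(t)$, define
$$P_j(t,u):=\big(u,\ (q-1)|u|^2-v(t)-h_j/2\big).$$
For $|\bar u|\le\frac12$, define
$$\varphi_{\bar u}(u,r):=\begin{cases}r+|u|,&q=1,\\ r-2\langle\bar u,u\rangle_Z,&q=2,\end{cases}$$
where $\langle\cdot,\cdot\rangle_Z$ is the inner product belonging to $|\cdot|$. This functional is continuous and sublinear, and it satisfies
$$\varphi_{\bar u}(z+re+w)\ge\varphi_{\bar u}(z)+r\qquad(z\in Y,\ r\in\mathbb R,\ w\in K).\tag{4}$$

The next lemma will ensure proper efficiency at each level.

**Lemma 4.9.** *Let $s,t\in[0,1)$, $u\in U(s)$, $\bar u\in U(t)$, $j\in\mathbb N\cup\{\infty\}$ and $n\in\mathbb N$. If $\tau_j(s)<\tau_n(t)$, then*
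$$\varphi_{\bar u}\big(P_j(s,u)-P_\infty(t,\bar u)\big)\ge-h_n .$$

*Proof.* For both values of $q$, the left-hand side equals
$$|u-\bar u|^q+v(t)-v(s)-h_j/2 .$$

Suppose first that the digit pairs of $s$ and $t$ agree up to the index $\min\{j,n\}$. If $j\le n$, then $\tau_j(s)=\tau_j(t)\ge\tau_n(t)$, which is excluded. So $j>n$, and (2) gives $v(s)+h_j/2\le v(t)+h_n$, as required.

Otherwise, the digit pairs first differ at some $i\le\min\{j,n\}$. Since $s\le\tau_j(s)<\tau_n(t)\le\tau_i(t)$, the $i$-th pair of $s$ is lexicographically smaller than that of $t$. By (2),
$$v(s)+h_j/2\le v(t)+\big(a_i(s)-a_i(t)+1\big)h_i .$$
If $a_i(s)<a_i(t)$, the claim follows. If $a_i(s)=a_i(t)$, then $b_i(s)\ne b_i(t)$. In that case (3) gives $|u-\bar u|^q\ge h_i$, and the claim follows again. ∎

**Proposition 4.10.** *Suppose that the profile $\theta$ satisfies*
$$\theta(\delta_j)/h_j\to0.\tag{5}$$
*Then there are a compact convex set $\mathcal D\subseteq Y$ and a Lipschitz function $g:Y\to\mathbb R$, quasiconvex if $q=2$, with the following property. For $f=\mathrm{id}$ and every $t\in[0,1)$, the image of $\Lambda_t$ under the projection $(u,r)\mapsto u$ contains $U(t)$.*

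*Proof.* Let $\mathcal D$ be the closed convex hull of the compact set
$$\Big\{\sum_jl_{j-1}w_j\ \Big|\ w_j\in W_j\Big\}\times[-2,2].$$
For $\tau\ge0$, let $\Gamma_\tau$ be the set of all points $P_j(s,u)$ with $\tau_j(s)\le\tau$ if $q=1$, and the convex hull of this set if $q=2$. These sets are nonempty and increase with $\tau$. Put
$$A_\tau:=\Gamma_\tau-\tau e+K,\qquad g(z):=\inf\{\tau\ge0\mid z\in A_\tau\}.$$
For $\sigma\geq0$, we have $A_\tau-\sigma e+K\subseteq A_{\tau+\sigma}$. In particular, the sets $A_\tau$ increase with $\tau$. Since $(u,r)+(|u|+|r|)e\in K$, it also follows that
$$g\big(z+(u,r)\big)\le g(z)+|u|+|r| .$$
Hence $g$ is finite and Lipschitz. Moreover, $g\ge0$, and $\{g\le t\}=\bigcap_{\tau>t}A_\tau$ for $t\ge0$. So $g$ is quasiconvex if $q=2$.

Fix $t\in[0,1)$ and $\bar u\in U(t)$, and put $x:=P_\infty(t,\bar u)-te\in\mathcal S_t$. We first show that $x$ is properly efficient on $\mathcal S_t$.

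Let $z\in\mathcal S_t$ and $n\in\mathbb N$, and choose $\tau\in(t,\tau_n(t))$. Then $z\in P-\tau e+K$ for some $P\in\Gamma_\tau$. By (4) and Lemma 4.9,
$$\varphi_{\bar u}(z-x)\ge\varphi_{\bar u}\big(P-P_\infty(t,\bar u)\big)-(\tau-t)\ge-h_n-\delta_n .$$
For $q=2$, we used here that $\varphi_{\bar u}$ is linear, so that the lemma extends to convex combinations. Letting $n\to\infty$ gives $\varphi_{\bar u}(z-x)\ge0$.

Therefore $x$ is efficient on $\mathcal S_t$ with respect to the convex cone $H:=\{w\mid\varphi_{\bar u}(-w)<0\}\cup\{0\}$. This cone contains $\operatorname{int}K$ but not $-e$, so $H\in\operatorname{DC}(C)$.

It remains to show that $x$ is lost. The points $y_n:=P_n(t,\bar u)-\tau_n(t)e$ belong to $\mathcal D\cap A_{\tau_n(t)}$, so $g(y_n)\le t+\delta_n$. Also, $x-y_n=r_ne$ with $r_n\ge h_n/2$. By (5),
$$\frac{f_t^\otimes(x)-f_t^\otimes(y_n)}{r_n}\to(e,0).$$
The implication (1)⇒(3) of Lemma 3.2 now shows that $x\in\Lambda_t$. ∎

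We obtain the converse to Theorems 4.4 and 4.8 by choosing the data appropriately.

**Theorem 4.11.** *Let $C\subseteq\mathbb R^m$ be as in (A), let $q\in\{1,2\}$, and put $p_1:=m$ and $p_2:=(m+1)/2$. In each of the following situations, the stated conclusion holds for some problem in which $\mathcal D\subseteq\mathbb R^m$ is compact and convex, $f=\mathrm{id}$, and there is one Lipschitz constraint, quasiconvex if $q=2$.*

1. *If $\theta$ violates $(G_{p_q})$, then $\Lambda_t\ne\emptyset$ for every $t\in[0,1)$.*
2. *If $\theta(s)=s^{1/p}$ with $1\le p<p_q$, and $0\le\Delta<q(p_q-p)$, then $f[\Lambda_t]$ has Hausdorff dimension greater than $\Delta$ for every $t\in[0,1)$.*

*Here $q(p_q-p)$ equals $m-p$ for $q=1$ and $m+1-2p$ for $q=2$.*

*Proof.* Put $d:=m-1$, so that $p_q=(d+q)/q$, and identify $(Z,|\cdot|)$ isometrically with $\mathbb R^d$. For integers $N_j\ge2$, take
$$\sigma_j:=\frac1{N_j\sqrt m},\qquad W_j:=\sigma_j\{0,\dots,N_j-1\}^d,\qquad n_j:=N_j^q .$$

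(1) Let all classes be singletons, so that $\kappa_j=N_j^d$. Then
$$\delta_j=(N_1\cdots N_j)^{-(d+q)},\qquad h_j=4^{-q}(8\sqrt m)^{-jq}\,\delta_j^{1/p_q}.$$
We choose the $N_j$ recursively. Since $(G_{p_q})$ fails, there is $s\in(0,\delta_{j-1})$ with
$$\theta(s)\le j^{-1}(8\sqrt m)^{-jq}s^{1/p_q}.$$
Let $N_j$ be the least positive integer for which $\delta_j\le s$. Then $N_j\ge2$ and $s\le2^{d+q}\delta_j$. Hence $\theta(\delta_j)\le\theta(s)\le8^qh_j/j$, and Proposition 4.10 applies.

(2) Here $d\ge1$ and $\Delta<d-q(p-1)$. Choose a rational $\alpha\in(0,1)$ with
$$d\alpha>q(p-1),\qquad d(1-\alpha)>\Delta .$$
Take $N_j=N$ for all $j$, where $N$ is large and both $L:=N^\alpha$ and $M:=N^{1-\alpha}$ are integers. Partition $W_j$ according to the residues modulo $L$ of the integer coordinates. Then $\kappa_j=L^d$, and the classes are translates of a single set with $M^d$ elements. We have
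$$\delta_j=N^{-j(q+d\alpha)},\qquad h_j=4^{-q}(8\sqrt m\,N)^{-jq}.$$
Since $q+d\alpha>pq$, condition (5) holds if $N$ is large.

Each $U(t)$ is a translate of the self-similar set generated by $M^d$ similarities of ratio $(8\sqrt m\,N)^{-1}$. Its pieces are disjoint by (3). For such a set, the Hausdorff dimension equals the similarity dimension [16, 18], which is
$$\frac{d(1-\alpha)\log N}{\log(8\sqrt m\,N)} .$$
This exceeds $\Delta$ for large $N$. Linear projections do not increase Hausdorff dimension, so Proposition 4.10 completes the proof. ∎

Theorems 4.4 and 4.11 together give a complete classification of profiles.

**Corollary 4.12.** *Fix $C\subseteq\mathbb R^m$ as in (A). A profile $\theta$ is exact at almost every level for every problem satisfying (A) if and only if*
$$\liminf_{s\downarrow0}\theta(s)/s^{1/m}>0 .$$
*It has this property for every such problem in the convex case if and only if*
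$$\liminf_{s\downarrow0}\theta(s)/s^{2/(m+1)}>0 .$$

**Remark 4.13.** For $m=1$, both exponents equal $1$, in agreement with Clarke's theorem. For $m\ge2$, the linear penalty can fail at every level of an interval, even in the convex case.

The same examples apply to the additive penalty. If $C=\mathbb R^m_\ge$ and we choose $e\in\operatorname{int}C$, then for each $\mu>0$ the points $y_n$ eventually dominate $x$ strictly with respect to $f+\mu\nu_t\mathbf 1$. So the exponent in Theorem 4.7 is optimal too.

When the decision space is unrestricted, smoothness of $f$ and $g$ does not improve the exponent $1/m$.

**Example 4.14.** Take a problem $(\mathcal D,\mathrm{id},g)$ from Theorem 4.11 with $q=1$, and let $L$ be a Lipschitz constant of $g$. In the Banach space of finite signed Borel measures on $\mathcal D$, let $\hat{\mathcal D}$ be the closed convex set of probability measures. Define
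$$\hat f(\pi):=\int z\,d\pi(z),\qquad\hat g(\pi):=\int g\,d\pi+L\iint\|z-z'\|\,d\pi(z)\,d\pi(z').$$
Then $\hat f$ is continuous and linear, and $\hat g$ is a continuous quadratic polynomial. For $\pi\in\hat{\mathcal D}$,
$$g(\hat f(\pi))\le\int\big(g(z)+L\|z-\hat f(\pi)\|\big)\,d\pi(z)\le\hat g(\pi),$$
with equality for Dirac measures.

Hence the two problems have the same feasible objective values at every level. Moreover, every value of the original penalised objective is also a value of the new one. The Dirac measure at a lost solution is therefore again a lost solution.

### 4.5 Infinite-dimensional image spaces

In infinite dimensions, compactness of the image still yields a profile that is exact at almost every level. However, the profile must then depend on the image.

**Theorem 4.15.** *Let $Y$ be a Banach space, let $C\subseteq Y$ be a nontrivial pointed convex cone, and let $k=1$.*

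1. *If $f[\mathcal D]$ is totally bounded, there is a continuous profile, depending only on $f[\mathcal D]$, that is exact at almost every level for every $g:\mathcal D\to\mathbb R$.*
2. *Suppose that $\dim Y=\infty$ and that $\ell\ge\|\cdot\|$ on $C$ for some continuous linear functional $\ell$. For every profile that is continuous at $0$, there is a problem with $\mathcal D\subseteq Y$ compact and convex, $f=\mathrm{id}$ and $g$ Lipschitz, for which exactness fails at every $t\in[0,1)$.*

*Proof.* (1) For $j\in\mathbb N$, cover $f[\mathcal D]$ by a finite number $N_j$ of sets of diameter at most $2^{-j}$. Choose a strictly decreasing sequence $\varepsilon_j\downarrow0$ with $\sum_jN_j\varepsilon_j<\infty$. Let $\theta$ be a continuous profile with $\theta(\varepsilon_{j+1})=2^{-j}$.

For each covering set $Q$, put $t_Q:=\inf\{g(y)\mid f(y)\in Q\}$. By the Borel–Cantelli lemma, for almost every $t$ there is $j_0$ such that $t\notin[t_Q-\varepsilon_j,t_Q]$ whenever $j\ge j_0$, $Q$ belongs to the $j$-th cover and $t_Q$ is finite. Fix such a level $t$ with $\mathcal S_t\ne\emptyset$.

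Suppose that $\varepsilon_{j+1}<g(y)-t\le\varepsilon_j$ with $j\ge j_0$, and let $Q$ be a set of the $j$-th cover containing $f(y)$. Then $t_Q\le t+\varepsilon_j$, and therefore $t_Q<t$. So some $y'\in\mathcal S_t$ satisfies $\|f(y')-f(y)\|\le2^{-j}\le\nu_t(y)$. Since $f[\mathcal D]$ is bounded, there is consequently $L>0$ such that every $y\in\mathcal D$ admits $y'\in\mathcal S_t$ with
$$\|f(y')-f(y)\|\le L\nu_t(y).$$

Let $x\in\operatorname{Eff}(f,\mathcal S_t,H)$ with $H\in\operatorname{DC}(C)$, and choose $h$ with $\mathbb B(h,L)\subseteq H$. Following the construction in [12, Definition 4.3], consider
$$G:=\{(w,s)\mid w+sh\in\operatorname{int}H\}\cup\{0\}\in\operatorname{DC}(C\times\mathbb R_\ge).$$
If $f_t^\otimes(x)-f_t^\otimes(y)\in G\setminus\{0\}$ for some $y\in\mathcal D$, then
$$f(x)-f(y')=\big(f(x)-f(y)-\nu_t(y)h\big)+\big(f(y)-f(y')+\nu_t(y)h\big)\in\operatorname{int}H .$$
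This contradicts the efficiency of $x$. Hence $x$ is not lost.

(2) Use the construction of Section 4.4 with $q=1$, $\sigma_j=\frac12$, $n_j=1$ and singleton classes. The numbers $h_j$ do not depend on the sets $W_j$. By Riesz's lemma, these sets can be chosen with so many elements that $\theta(\delta_j)\le h_j/j$. Now apply Proposition 4.10. ∎

## 5 Conclusions

For problems that are bounded below, the strength of penalisation needed to preserve proper efficiency at almost every level is determined by the number of objectives. The optimal exponent is $1/m$ in general, and $2/(m+1)$ for cone-convex objectives with quasiconvex constraints. Neither depends on the decision space or on the number of constraints. For exponents between these thresholds and $1$, we obtained sharp bounds on the dimension of the lost part of the front.

The results do not certify exactness at a prescribed level, where conditions such as those of [12] remain relevant. They show that an arbitrarily small random relaxation of the constraints gives exactness with probability one. It remains open how far the exponents improve for smooth data when $\mathcal D$ is an entire Hilbert space.
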